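# SVRG for Policy Evaluation with the Fewest Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batching SVRG and SCSG reduce the cost of policy evaluation by replacing full gradients with mini-batch gradients. We determine how far this idea can go. Consider $n$ transitions with bounded features. Let $\mu$ bound the feature covariance from below, and let $\lambda$ bound the curvature of the projected Bellman error from below. The existing guarantee for SCSG can require batches of size $(\lambda\mu)^{-2}$. We show that, with a different ratio of step sizes, the same algorithm needs batches of size only $O(T)$, where $T=\max\{1/(\lambda\sqrt\mu),1/\mu\}$. An accelerated version uses $\tilde O(n+\sqrt{nT})$ gradient evaluations. For $\lambda\le\mu$ and $n\ge1/\mu$, this improves the worst-case cost of variance-reduced extragradient by a factor of $\mu^{-1/4}$. In the same range we prove a lower bound, matching up to logarithms, for primal-dual methods with any data-independent schedule of batch sizes, step sizes and momentum.

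## 1 Introduction

Policy evaluation is the task of estimating the long-term reward of a fixed policy from observed transitions. With $d$ linear features it reduces to a linear system. LSTD (Bradtke and Barto, 1996) solves this system directly and stores a $d\times d$ matrix. GTD2 (Sutton et al., 2009) uses $O(d)$ time per step and $O(d)$ memory, and remains convergent on off-policy data, but its rate is sublinear.

Du et al. (2017) obtained a linear rate by applying SVRG (Johnson and Zhang, 2013) to a saddle-point form of the problem. Peng et al. (2020) then replaced the full gradient of each epoch by a mini-batch estimate. Their SCSG method can reach moderate accuracy in less than one pass over the data, provided that the batch size exceeds a threshold. That threshold is large. If the two natural condition numbers of the problem both equal $\kappa$, it can be of order $\kappa^4$ or more.

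This leads to our question: *how small can the batch be, and how few gradient evaluations can any batching schedule achieve?* The threshold turns out to be $\kappa^{3/2}$. Our contributions are the following.

1. We prove that SCSG converges linearly, down to an explicit noise floor, with batches of size $O(T)$. Here $T=\kappa^{3/2}$ when $\lambda=\mu=1/\kappa$. The updates are those of Peng et al., with different step sizes.
2. We accelerate the method to $\tilde O(n+\sqrt n\,\kappa^{3/4})$ gradient evaluations with $O(d)$ memory. The best earlier bound that we know under the same assumptions, for a method with this memory, is $\tilde O(n+\sqrt n\,\kappa)$.
3. We prove that both exponents are optimal in a class that contains GTD2, SVRG, batching SVRG, SCSG, and their extragradient and momentum variants.

## 2 BACKGROUND

The value of a policy $\pi$ in a Markov decision process with discount $\gamma\in(0,1)$ is $V^\pi(s)=\mathbb E[\sum_{j\ge0}\gamma^jr_j\mid s_0=s]$. We approximate it by $\phi(s)^\top\theta$, where $\phi(s)\in\mathbb R^d$.

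The data are $n$ transitions $(s_t,r_t,s_t')$. We write
$$\phi_t=\phi(s_t),\qquad \psi_t=\phi(s_t)-\gamma\phi(s'_t).$$
As in the analyses of Du et al. and Peng et al., nothing is assumed about the distribution of the states $s_t$. In particular, the data may be off-policy.

## 3 OBJECTIVE FUNCTIONS

Let $A_t=\phi_t\psi_t^\top$, $b_t=r_t\phi_t$ and $C_t=\phi_t\phi_t^\top$, and let $A,b,C$ be their averages over $t\in[n]$. The empirical mean squared projected Bellman error is $\frac12\|A\theta-b\|_{C^{-1}}^2$. Its Hessian is $H=A^\top C^{-1}A$ and its minimizer is $\theta^\star=A^{-1}b$. Throughout, $\lambda$ and $\mu$ are known positive lower bounds on the eigenvalues of $H$ and $C$.

**Finite sum structure:** Minimizing this error is equivalent to solving
$$\min_\theta\max_\omega\ \langle b-A\theta,\omega\rangle-\tfrac12\omega^\top C\omega ,$$
whose saddle point is $(\theta^\star,0)$. One *gradient evaluation* computes, in $O(d)$ time,
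$$F_t(\theta,\omega)=\begin{pmatrix}-A_t^\top\omega\\ A_t\theta-b_t+C_t\omega\end{pmatrix}.$$
We call the two blocks its primal and dual parts. For $\mathcal B\subseteq[n]$, the symbols $F_{\mathcal B}$, $A_{\mathcal B}$ and $C_{\mathcal B}$ denote averages over $\mathcal B$.

## 4 EXISTING OPTIMIZATION ALGORITHMS

**SVRG and its batched variants:** An epoch stores a snapshot $(\tilde\theta,\tilde\omega)$, draws a batch $\mathcal B$, and repeats the update
$$\begin{pmatrix}\theta\\ \omega\end{pmatrix}\leftarrow\begin{pmatrix}\theta\\ \omega\end{pmatrix}-\begin{pmatrix}\sigma_\theta I&0\\0&\sigma_\omega I\end{pmatrix}\Big(F_t(\theta,\omega)-F_t(\tilde\theta,\tilde\omega)+F_{\mathcal B}(\tilde\theta,\tilde\omega)\Big)\tag{1}$$
with a fresh uniform $t\in[n]$ each time. SVRG takes $\mathcal B=[n]$. Batching SVRG lets the batch grow. SCSG fixes its size and draws the epoch length from a geometric distribution.

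**Batching methods:** The following class lets us compare all such schemes.

**Definition 1.** A *batching method* first chooses a schedule, possibly at random. The schedule consists of finitely many batch sizes $B_1,B_2,\ldots\in[n]$ and all the real coefficients used below. It may depend on $n,d,\lambda,\mu$ and the target accuracy, but not otherwise on the data.

Step $\ell$ draws a fresh uniform subset $\mathcal B_\ell$ of size $B_\ell$ and evaluates $F_{\mathcal B_\ell}$ at finitely many points $(\theta,\omega)$. Each such $\theta$ is a linear combination of primal parts obtained in earlier steps, and each $\omega$ is a linear combination of dual parts obtained in earlier steps. The output $\hat\theta$ is a linear combination of primal parts. The *cost* is $\sum_\ell B_\ell$.

When started at zero, GTD2 and the three algorithms above are batching methods. So are their variants with momentum, averaging, restarts or proximal terms, and the extragradient method of Lu and Yang (2021). The cost charges each batch only once, so it is a lower bound on the number of gradient evaluations.

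## 5 PROPOSED METHODS

We fix the constant $c=2^{21}$, which we have not tried to optimize.

### 5.1 Balanced SCSG for Policy Evaluation

Du et al. and Peng et al. set the ratio $\beta=\sigma_\omega/\sigma_\theta$ to $8\lambda_{\max}(H)/\lambda_{\min}(C)$. We use $\beta=\lambda/\mu$, which balances the slowest primal and dual directions.

> **Algorithm 1 (balanced SCSG).** Input: $\theta_0$ and integers $B,M$.
>
> 1. Set $(\theta,\omega)=(\theta_0,0)$, $\sigma_\theta=64/(\lambda B)$ and $\sigma_\omega=64/(\mu B)$.
> 2. Repeat $M$ times:
>    - Set $(\tilde\theta,\tilde\omega)=(\theta,\omega)$ and draw a uniform subset $\mathcal B$ of size $\min\{B,n\}$.
>    - Draw $K$ with $\Pr(K=j)=\frac1{B+1}\big(\frac B{B+1}\big)^j$ for $j\ge0$.
>    - Perform $K$ updates (1).
> 3. Return $\theta_M=\theta$.

An epoch uses at most $3B$ gradient evaluations in expectation.

### 5.2 Accelerated SCSG for Policy Evaluation

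When $n<T$, full gradients are cheap relative to an epoch, and it pays to use more of them. Put
$$\tau=\max\Big\{\lambda,\frac1{n\sqrt\mu}\Big\},$$
and define $\varrho\in(0,1)$ by $2\varrho/(1+\varrho^2)=\tau/(\tau+\lambda)$.

Let $\widehat{\rm prox}(\bar\theta)$ be the output of Algorithm 1 started from $\bar\theta$ with $B=2cn$ and two changes. The term $\tau(\theta-\bar\theta)$ is added to the primal part of every $F_t$, and $\tau$ replaces $\lambda$ in the formula for $\sigma_\theta$.

> **Algorithm 2 (accelerated SCSG).** Input: $\theta^0$ and integers $L,M$.
>
> 1. Set $\theta^{-1}=\theta^0$.
> 2. For $i=0,\dots,L-1$, set $\theta^{i+1}=(1+\varrho^2)\,\widehat{\rm prox}(\theta^i)-\varrho^2\theta^{i-1}$.
> 3. Return $\theta^L$.

## 6 CONVERGENCE ANALYSIS

### 6.1 Notations and Preliminary

**Assumption 1.** We have $\|\phi_t\|\le1$ and $\|\psi_t\|\le1$ for all $t$. Moreover, $C\succeq\mu I$ and $H\succeq\lambda I$.

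The first condition is a normalization. The second quantifies the nonsingularity assumption of Peng et al. We write
$$T=\max\Big\{\frac1{\lambda\sqrt\mu},\ \frac1\mu\Big\}.$$
The notation $\tilde O$ hides powers of logarithms of $d$, $1/\lambda$, $1/\mu$ and $1/\epsilon$.

In the variable $z=(\theta,\omega/\sqrt\beta)$, the iteration is governed by the matrices
$$G_t=\begin{pmatrix}0&-\sqrt\beta A_t^\top\\ \sqrt\beta A_t&\beta C_t\end{pmatrix}$$
and their average $G$.

Let $\delta_t=r_t-\psi_t^\top\theta^\star$ be the temporal difference errors at the solution, and let $\Sigma=\frac1n\sum_t\delta_t^2\phi_t\phi_t^\top$. We use two measures of noise. The first is the least $\varsigma\ge0$ with $\Sigma\preceq\varsigma^2C$, so that $\varsigma\le\max_t|\delta_t|$. The second is the complexity measure of Peng et al., which equals $\mathcal H=\beta\operatorname{tr}\Sigma$.

The earlier choice of $\beta$ ensures that $G$ has real eigenvalues and an eigenvector basis $Q$. Theorem 2 of Peng et al. then requires
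$$B\ge\frac{70\,\kappa(Q)^2L_G^2}{\lambda_{\min}(G)^2},\qquad\text{where } L_G^2=\Big\|\frac1n\sum_tG_t^\top G_t\Big\|\ge\lambda_{\max}(G)^2\tag{2}$$
and $\kappa(Q)$ is the condition number of $Q$. Insisting on real eigenvalues is expensive.

**Lemma 1.** For $\lambda,\mu\le1/2$, there is a dataset satisfying Assumption 1 on which every $\beta$ that makes the spectrum of $G$ real gives $\lambda_{\max}(G)/\lambda_{\min}(G)\ge1/(4\lambda\mu)$.

*Proof.* Take $\phi=(\sqrt\mu\,\xi_1,\xi_2/\sqrt2)$ and $\psi=(\xi_1/\sqrt2,\sqrt\lambda\,\xi_2)$, with the four sign patterns $(\xi_1,\xi_2)$ equally frequent. The characteristic polynomial of $G$ is
$$(x^2-\beta\mu x+\beta\mu/2)(x^2-\beta x/2+\beta\lambda/2).$$
The first factor has real roots only if $\beta\ge2/\mu$. The larger root of the second factor is then at least $\beta/4\ge1/(2\mu)$, and its smaller root is at most $2\lambda$. ∎

On this dataset the threshold (2) is at least $(\lambda\mu)^{-2}$. Our analysis allows complex eigenvalues and does not diagonalize $G$.

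### 6.2 Convergence of Balanced SCSG

**Theorem 1.** Suppose that Assumption 1 holds and $B\ge cT$. Then Algorithm 1 satisfies
$$\mathbb E\|\theta_M-\theta^\star\|^2\le\frac{8d}{2^{M}}\|\theta_0-\theta^\star\|^2+\mathbf 1_{B<n}\min\left\{\frac{c\varsigma^2}{\lambda B}\Big(4d+\frac c{\lambda\mu B}\Big),\ \frac{c\mathcal H}{\lambda^2B}\Big(1+\frac{4cd}{\lambda B}\Big)\right\}.$$

*Proof sketch:* Primal error creates noise in the dual update, and dual error creates noise in the primal update. Because $A_t$ has rank one, the first noise has covariance dominated by a multiple of $C$. The dual damping therefore absorbs it in operator norm. The same damping absorbs the second noise in trace.

We split the second moment of the error into one part bounded in operator norm and one part bounded in trace. One round trip between the two parts has gain of order $\sigma_\theta^2/\mu$. So a primal step size of order $\sqrt\mu$ is admissible, and it gives the rate $\lambda\sqrt\mu$. The complete proof is in Appendix A.

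**Corollary 1.** Under Assumption 1, with suitable $B$ and $M$, Algorithm 1 reaches $\mathbb E\|\theta_M-\theta^\star\|^2\le\epsilon$ with an expected number of gradient evaluations
$$O\left(\Big(T+\min\Big\{n,\ \frac{d\varsigma^2}{\lambda\epsilon}+\frac{\varsigma}{\lambda\sqrt{\mu\epsilon}}\Big\}\Big)\log\Big(2+\frac{d\|\theta_0-\theta^\star\|^2}\epsilon\Big)\right).$$

See Appendix B for the proof.

### 6.3 Convergence of Accelerated SCSG

**Theorem 2.** Suppose that Assumption 1 holds and $\epsilon\le1/2$. If $n\ge1/(2\mu)$, then for suitable $L$ and $M$, Algorithm 2 reaches $\mathbb E\|\theta^L-\theta^\star\|^2\le\epsilon\|\theta^0-\theta^\star\|^2$ with an expected number of gradient evaluations
$$\tilde O\Big(n+\sqrt{\frac n{\lambda\sqrt\mu}}\Big).$$
If $n<1/(2\mu)$, the same algorithm with a ridge term on the dual variable uses $\tilde O(n+n^{1/4}/\sqrt{\lambda\mu})$ evaluations.

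See Appendix C for the proof.

### 6.4 A Lower Bound for All Batching Methods

**Theorem 3.** There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $0<\lambda\le\mu\le2^{-8}$, $n\ge1/\mu$, $d=\lfloor1/(4\mu)\rfloor+1$ and $0<\epsilon\le\epsilon_0$. Suppose that a batching method achieves $\mathbb E\|\hat\theta-\theta^\star\|^2\le\epsilon\|\theta^\star\|^2$ on every dataset of size $n$ and dimension $d$ that satisfies Assumption 1 and has $\varsigma=0$. Then its expected cost is at least
$$c_0\min\{T,\sqrt{nT}\}\log(1/\epsilon).$$
If the guarantee holds without the restriction $\varsigma=0$, the expected cost is also at least $n/2$.

*Proof sketch:* We use a family of datasets indexed by the curvature $y$ in one direction. The mean error in that direction is a polynomial $q(y)$ with $q(0)=1$. Its degree can be as large as the number of steps, so a degree bound is too weak.

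Instead we cut the run into $J$ blocks and reweight the sampling in each block by a complex weight of bounded second moment. Inside a block, the reweighted method behaves as if the curvature were a complex number of our choice. This bounds $q$ by $e^{O(J)}$ on a disc, and the three-circles theorem then forces $J$ to be large. The complete proof is in Appendix D.

In the range of Theorem 3, the optimal cost is therefore $\tilde\Theta(n+\sqrt{nT})$ for arbitrary rewards, and $\tilde\Theta(\min\{T,\sqrt{nT}\})$ when $\varsigma=0$. If $\varsigma=0$, $n\ge T$ and $\epsilon\le1/d$, Algorithm 1 is optimal up to a constant factor. Up to logarithms, less than one pass over such data suffices exactly when $n$ exceeds $T$.

**Table 1.** Worst-case bounds on the number of gradient evaluations for high accuracy, with $\lambda\le\mu$ and $n\ge1/\mu$. Logarithms are omitted.

| Method | Cost | Cost for $\lambda=\mu=1/\kappa$ |
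|---|---|---|
| SVRG and SCSG, earlier analyses | $n+(\lambda\mu)^{-2}$ or more | $n+\kappa^4$ or more |
| Restarted extragradient | $n+\sqrt{n/(\lambda\mu)}$ | $n+\sqrt n\,\kappa$ |
| Algorithm 1 | $n+T$ | $n+\kappa^{3/2}$ |
| Algorithm 2 | $n+\sqrt{nT}$ | $n+\sqrt n\,\kappa^{3/4}$ |
| Lower bound for batching methods | $n+\sqrt{nT}$ | $n+\sqrt n\,\kappa^{3/4}$ |

## 7 RELATED WORKS

Batching SVRG and SCSG were introduced for minimization by Harikandeh et al. (2015) and Lei and Jordan (2017). We use the latter's identity for geometric epochs. Mustafin et al. (2024) improved on Du et al. and Peng et al. for on-policy data. On balanced trajectories their TD-SVRG costs $\tilde O(n+1/\lambda_A)$, where $\lambda_A$ is the least eigenvalue of $(A+A^\top)/2$. We do not claim to improve that bound. It needs $\lambda_A>0$, which can fail under Assumption 1, and our hard datasets are not stationary trajectories.

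For general nonsingular $A$, the strongest earlier bound that we know comes from bilinear games. Lu and Yang (2021) restart the variance-reduced extragradient method of Alacaoglu and Malitsky (2022), which here gives $\tilde O(n+\sqrt n/\sigma_{\min}(A))$. Under Assumption 1, $\sigma_{\min}(A)$ can be of order $\sqrt{\lambda\mu}$, as it is in Appendix D. This is the entry in Table 1, and our improvement over it concerns the worst case. Their analysis does not use the rank-one form of $A_t$ or its relation to $C_t$.

Several of our tools have precedents. Palaniappan and Bach (2016) scale the two variables by their strong convexity constants. Lyapunov functions with primal-dual cross terms appear in Villani (2009) and Qu and Li (2019). Algorithm 2 combines proximal acceleration (Frostig et al., 2015; Lin et al., 2015), which Du et al. suggest for this problem, with inexact Chebyshev iteration (Golub and Overton, 1988). Arjevani and Shamir (2016) prove lower bounds for data-independent schedules through polynomial approximation. Our average over random signs follows the second moment calculation of Paninski (2008). A similar square root appears in the statistical theory of many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

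To our knowledge, the split second moment bound of Appendix A and the blockwise complex reweighting of Appendix D are new.

## 8 CONCLUSION

The batch size that SCSG needs for policy evaluation is of order $T$, far below the earlier threshold. The same quantity determines, up to logarithms, the optimal cost of batching methods when $\lambda\le\mu$ and $n\ge1/\mu$.

The results are theoretical. The constants are large, and the step sizes use $\lambda$ and $\mu$. The lower bound does not cover methods that adapt their coefficients to the data, keep track of indices (SAGA, reshuffling), or add dual vectors to $\theta$ (TD, TDC). These methods, and the remaining parameter ranges, are left open.

## A PROOF OF THEOREM 1

We write $\mathbb E_t$ for the average over $t\in[n]$. For a uniform subset $\mathcal B$ of size $B$, the sample means of two populations satisfy the standard identity
$$\operatorname{Cov}(X_{\mathcal B},Y_{\mathcal B})=\frac{n-B}{B(n-1)}\operatorname{Cov}_t(X_t,Y_t).\tag{3}$$

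We treat two cases together. The *plain case* is Algorithm 1, and there we put $\tau=0$. The *proximal case* is the variant of Section 5.2, where $\tau>0$ and $B\ge n$. In both cases, the only property of $C_t$ that we use is
$$\phi_t\phi_t^\top\preceq C_t\preceq I.\tag{4}$$

Abbreviate $a=\sigma_\theta$, $s=\sigma_\omega$, $h=\sqrt{as}$, $\rho=64/B$ and $\eta=64/c=2^{-15}$. Then $s\mu=\rho$. In the plain case $a\lambda=\rho$, and in the proximal case $a\tau=\rho$. We assume that
$$a\le\eta\sqrt\mu,\qquad s\le\eta.\tag{5}$$
In the plain case this is the hypothesis $B\ge cT$. Since $\mu\le1$, it implies $a,h,\rho\le\eta$. Define
$$\Gamma_t=\begin{pmatrix}a\tau I&-hA_t^\top\\ hA_t&sC_t\end{pmatrix},\qquad\Gamma=\mathbb E_t\Gamma_t,\qquad W=\begin{pmatrix}0&0\\0&sC\end{pmatrix}.$$

**Lemma 2.** There are symmetric matrices $P$ and $R$, both between $I$ and $4I$, such that
$$(I-\Gamma)^\top P(I-\Gamma)\preceq(1-\tfrac\rho8)P-\tfrac12W,\qquad(I-\Gamma)R(I-\Gamma)^\top\preceq(1-\tfrac\rho8)R-\tfrac12W.$$

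*Proof.* Fix $z=(x,y)$. Put $w=z^\top Wz$ and $E=\rho\|x\|^2+w$. Since $w\ge\rho\|y\|^2$, we have $E\ge\rho\|z\|^2$.

Write $\Gamma z=(v,u)$, where $v=a\tau x-hA^\top y$ and $u=hAx+sCy$. We have $\|A^\top y\|^2\le(\mathbb E_t|\phi_t^\top y|)^2\le y^\top Cy$ and $C^2\preceq C$. Therefore
$$\|hA^\top y\|^2\le\eta E,\qquad\|sCy\|^2\le\eta E,\qquad\|v\|^2\le2\eta E.\tag{6}$$

We first find a symmetric $P_1$ with $\|P_1-I\|\le\frac12$ and $z^\top P_1\Gamma z\ge E/4$. In the proximal case $P_1=I$ works, because $z^\top\Gamma z=E$. In the plain case take
$$P_1=I+\frac{\sqrt{\lambda\mu}}2\begin{pmatrix}0&A^{-1}\\A^{-\top}&0\end{pmatrix}.$$
From $A^{-1}CA^{-\top}=H^{-1}$ we get $\|A^{-1}C^{1/2}\|\le\lambda^{-1/2}$ and $\|A^{-1}\|\le(\lambda\mu)^{-1/2}$. This gives the norm bound. Since $h\sqrt{\lambda\mu}=\rho$,
$$z^\top P_1\Gamma z=w+\tfrac12\big(\rho\|x\|^2+s\sqrt{\lambda\mu}\,x^\top A^{-1}Cy-\rho\|y\|^2\big).$$
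The middle term in the bracket has absolute value at most $\sqrt{\rho w}\,\|x\|\le E/2$. Hence $z^\top P_1\Gamma z\ge E/4$.

Next let $P_2=2h\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}$, so that $\|P_2\|\le2\eta$. By (6),
$$z^\top P_2\Gamma z=2\langle u-sCy,u\rangle+2\langle hA^\top y,v\rangle\ge\|u\|^2-4\eta E.$$
The matrix $P_0=P_1+P_2$ lies between $\frac25I$ and $\frac85I$, and
$$2z^\top P_0\Gamma z-(\Gamma z)^\top P_0\Gamma z\ge\tfrac12E+2\|u\|^2-8\eta E-2(\|u\|^2+2\eta E)\ge\tfrac25E.$$
Set $P=\frac52P_0$. The first claim follows from $E\ge\frac\rho8z^\top Pz+\frac12w$.

Finally, $D=\operatorname{diag}(I,-I)$ satisfies $D\Gamma D=\Gamma^\top$ and $DWD=W$. So $R=DPD$ satisfies the second claim. ∎

Fix any real number $k$ with
$$\frac a{\eta\mu}\le k\le\frac\eta a.\tag{7}$$
This interval is nonempty precisely because $a\le\eta\sqrt\mu$. Its two endpoints give $h^2\le\eta\rho k$ and $ak\le\eta$. Define the order-preserving linear map
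$$\mathcal N(Z)=\mathbb E_t(\Gamma_t-\Gamma)Z(\Gamma_t-\Gamma)^\top.$$

**Lemma 3.** Suppose that $0\preceq Z\preceq\ell R+Y$, where $Y\succeq0$ and $\operatorname{tr}(PY)\le k\ell$. Then $\mathcal N(Z)\preceq27\eta\ell W+Y'$ for some $Y'\succeq0$ with
$$\operatorname{tr}(PY')\le48\eta\rho k\ell+24\eta\operatorname{tr}(WY).$$

*Proof.* The matrix $\Gamma_t$ has three random blocks. Bound the variance of their sum by its second moment, and separate the three blocks by Cauchy–Schwarz. For $X\succeq0$ this gives
$$\mathcal N(X)\preceq3\operatorname{diag}\big(h^2\mathbb E_tA_t^\top X_{22}A_t,\ \ h^2\mathbb E_tA_tX_{11}A_t^\top+s^2\mathbb E_tC_tX_{22}C_t\big).\tag{8}$$
Since $Z\preceq4\ell I+Y$, it suffices to apply (8) to $4\ell I$ and to $Y$. We use $A_tA_t^\top\preceq C_t$ and $C_t^2\preceq C_t$.

For $X=4\ell I$, the lower block contributes at most $12(a+s)\ell W\preceq24\eta\ell W$. The upper block has trace at most $12h^2\ell\le12\eta\rho k\ell$.

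For $X=Y$, the rank-one form of $A_t$ gives
$$A_tY_{11}A_t^\top=(\psi_t^\top Y_{11}\psi_t)\,\phi_t\phi_t^\top\preceq k\ell\,C_t.$$
So the $Y_{11}$ term contributes at most $3ak\ell W\preceq3\eta\ell W$. The two $Y_{22}$ terms have total trace at most $3(a+s)\operatorname{tr}(WY)\le6\eta\operatorname{tr}(WY)$.

Let $Y'$ collect the terms that were bounded in trace, and use $P\preceq4I$. ∎

Say that $Z\succeq0$ has *size at most $V$* if there is $Y\succeq0$ with
$$Z\preceq VR+Y,\qquad\operatorname{tr}(PY)\le kV,\qquad\operatorname{tr}(WY)\le\rho kV.$$
The upper left block of $Z$ then has trace at most $(4d+k)V$.

Let $z^\star$ be the saddle point of the problem being solved, in the variable $z$. Put $U=\mathbf 1_{B<n}h^2\operatorname{diag}(0,\Sigma)$.

**Lemma 4.** Suppose that $U\preceq\eta VW+U'$ for some $U'\succeq0$ with $\operatorname{tr}U'\le\eta\rho kV$. If the second moment matrix of $z-z^\star$ has size at most $V$ before an epoch, then it has size at most $V/2$ after the epoch.

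*Proof.* Let $\Delta_j$ be the error after $j$ inner steps, with the inner loop continued indefinitely. Let $Z_j=\mathbb E\Delta_j\Delta_j^\top$. Update (1) reads
$$\Delta_{j+1}=(I-\Gamma)\Delta_j+e-(\Gamma_{t_j}-\Gamma)(\Delta_j-\Delta_0).$$
Here $e=0$ if $B\ge n$. Otherwise $e$ is the batch mean of the centered vectors $(\Gamma-\Gamma_t)\Delta_0+(0,h\delta_t\phi_t)$. By (3),
$$\mathbb Eee^\top\preceq\tfrac2B\big(\mathcal N(Z_0)+U\big).$$

The last term of the recursion has mean zero given the past and the batch. Its second moment is at most $2\mathcal N(Z_j)+2\mathcal N(Z_0)$. To the first two terms we apply
$$(x+e)(x+e)^\top\preceq(1+\tfrac\rho{16})xx^\top+(1+\tfrac{16}\rho)ee^\top.$$
Put $\mathcal L(Z)=(1+\frac\rho{16})(I-\Gamma)Z(I-\Gamma)^\top$. Since $(1+16/\rho)(2/B)\le1$, we obtain
$$Z_{j+1}\preceq\mathcal L(Z_j)+2\mathcal N(Z_j)+3\mathcal N(Z_0)+U.\tag{9}$$
With $q=1-\rho/16$, Lemma 2 gives, for $Y\succeq0$,
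$$\mathcal L(R)\preceq qR-\tfrac12W,\qquad\operatorname{tr}(P\mathcal L(Y))\le q\operatorname{tr}(PY)-\tfrac12\operatorname{tr}(WY).$$

Let $\ell_j=(q^j+\frac14)V$, so that $\ell_{j+1}=q\ell_j+\rho V/64$. We construct matrices $Y_j\succeq0$ with
$$Z_j\preceq\ell_jR+Y_j,\qquad y_j:=\operatorname{tr}(PY_j)\le k\ell_j.$$
Write $w_j=\operatorname{tr}(WY_j)$. The hypothesis supplies $Y_0$ with $y_0\le kV$ and $w_0\le\rho kV$.

Given $Y_j$, apply Lemma 3 to $Z_j$ with $\ell=\ell_j$ and to $Z_0$ with $\ell=V$. Call the resulting matrices $Y'$ and $Y''$, and set
$$Y_{j+1}=\mathcal L(Y_j)+2Y'+3Y''+U'.$$
By (9),
$$Z_{j+1}\preceq q\ell_jR+Y_{j+1}+\big[-\tfrac12\ell_j+27\eta(2\ell_j+3V)+\eta V\big]W.$$
We have $\ell_j\ge V/4$ and $2\ell_j+3V\le6V$. So the bracket is at most $(-\frac18+163\eta)V\le0$. Moreover,
$$y_{j+1}\le qy_j-(\tfrac12-48\eta)w_j+(288+72+4)\eta\rho kV\le qy_j-\tfrac14w_j+\frac{\rho kV}{64}.\tag{10}$$
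In particular $y_{j+1}\le k\ell_{j+1}$, which completes the construction.

The epoch length $K$ is independent of the sequence $(\Delta_j)$, and $\mathbb Eq^K=1/(1+B\rho/16)=1/5$. Hence $\mathbb E\ell_K\le V/2$ and $\mathbb Ey_K\le kV/2$. The sequence $(y_j)$ is bounded, so the geometric law gives
$$\mathbb E[y_K-y_{K+1}]=\frac{y_0-\mathbb Ey_K}B\le\frac{\rho kV}{64}.$$
Together with (10), this yields $\mathbb Ew_K\le\rho kV/8$. The matrix $\mathbb EY_K$ therefore shows that $\mathbb EZ_K$ has size at most $V/2$. ∎

*Proof of Theorem 1.* The initial error $\Delta$ has zero dual part. Taking $Y=0$ or $Y=\Delta\Delta^\top$ shows that $\Delta\Delta^\top$ has size at most $V_0=\min\{1,4/k\}\|\Delta\|^2$. Note that $(4d+k)V_0\le8d\|\Delta\|^2$.

Suppose that the condition on $U$ in Lemma 4 holds for all $V\ge V_*$. By induction, the size after $M$ epochs is at most $\max\{2^{-M}V_0,V_*\}$. Thus
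$$\mathbb E\|\theta_M-\theta^\star\|^2\le8d\,2^{-M}\|\Delta\|^2+(4d+k)V_*.$$
If $B\ge n$, take $V_*=0$. Otherwise we use each endpoint of (7).

- Let $k=a/(\eta\mu)=c/(\lambda\mu B)$ and $U'=0$. Since $U\preceq a\varsigma^2W$, we may take $V_*=c\varsigma^2/(\lambda B)$.
- Let $k=\eta/a=\lambda B/c$ and $U'=U$. Since $\operatorname{tr}U=a^2\mathcal H$, we may take $V_*=c\mathcal H/(\lambda^2Bk)$.

These choices give the two terms of the minimum. ∎

## B PROOF OF COROLLARY 1

Take
$$B=\left\lceil\max\Big\{cT,\ \min\Big\{n,\ \frac{16cd\varsigma^2}{\lambda\epsilon}+\frac{2c\varsigma}{\lambda\sqrt{\mu\epsilon}}\Big\}\Big\}\right\rceil,\qquad M=\left\lceil\log_2\Big(2+\frac{16d\|\theta_0-\theta^\star\|^2}\epsilon\Big)\right\rceil.$$
Each of the two summands in Theorem 1 is then at most $\epsilon/2$. The expected number of gradient evaluations is at most $3BM$. ∎

## C PROOF OF THEOREM 2

Assume first that $n\ge1/(2\mu)$.

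**One proximal step.** Put $u=\bar\theta-\theta^\star$ and $S=\tau(H+\tau I)^{-1}$. The saddle point of the proximal problem is
$$\theta^+=\theta^\star+Su,\qquad\omega^+=-C^{-1}ASu.$$
Here $\beta=\tau/\mu$, so $\|\omega^+\|^2/\beta\le u^\top SHSu/\tau=u^\top S(I-S)u$. The squared initial error in the variable $z$ is therefore at most
$$u^\top(I-S)^2u+u^\top S(I-S)u\le\|u\|^2.$$
The choices of $B$ and $\tau$ ensure (5), and $U=0$. Lemma 4 with $k=\mu^{-1/2}$ gives
$$\mathbb E\|\widehat{\rm prox}(\bar\theta)-\theta^+\|^2\le(4d+\mu^{-1/2})2^{-M}\|u\|^2\le\frac{\|u\|^2}{64L^4},\tag{11}$$
where we take $M=\lceil\log_2(64L^4(4d+\mu^{-1/2}))\rceil$.

**The outer iteration.** Put $x_i=\varrho^{-i}(\theta^i-\theta^\star)$ and $\tilde S=\frac{\tau+\lambda}\tau S$. Then $0\preceq\tilde S\preceq I$ and
$$x_{i+1}=2\tilde Sx_i-x_{i-1}+\xi_i,$$
where $\xi_i$ is the rescaled error of the proximal step. Since $\tau\ge\lambda$, we have $(1+\varrho^2)/\varrho\le4$. So (11) gives $\|\xi_i\|_{L^2}\le\|x_i\|_{L^2}/(2L^2)$.

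Let $U_i$ be the Chebyshev polynomials of the second kind, which satisfy $|U_i|\le i+1$ on $[-1,1]$. Solving the recurrence gives
$$x_i=U_i(\tilde S)x_0-U_{i-1}(\tilde S)x_{-1}+\sum_{j=0}^{i-1}U_{i-1-j}(\tilde S)\xi_j.$$
Since $x_{-1}=\varrho x_0$, the finite number $X=\max_{0\le i\le L}\|x_i\|_{L^2}$ satisfies $X\le(2L+1)\|x_0\|+X/2$. It follows that
$$\mathbb E\|\theta^L-\theta^\star\|^2\le36L^2\varrho^{2L}\|\theta^0-\theta^\star\|^2.$$
Now $(1-\varrho)^2\ge\lambda/(\tau+\lambda)$, so $L=O(\sqrt{\tau/\lambda}\,\log(\tau/(\lambda\epsilon)))$ suffices. The expected number of evaluations is $O(nLM)$, which is the first bound.

**Small datasets.** If $n<1/(2\mu)$, replace $\phi_t$ by $\phi_t/\sqrt2$ and $C_t$ by $(C_t+I/n)/2$, keeping $\psi_t$ and $r_t$. This preserves (4) and $\theta^\star$. The new Hessian is $A^\top(C+I/n)^{-1}A$. Hence Assumption 1 holds with $\mu'=1/(2n)$ and $\lambda'=\lambda\mu n/2$. The first bound with these parameters is $\tilde O(n+n^{1/4}/\sqrt{\lambda\mu})$. ∎

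## D PROOF OF THEOREM 3

The auxiliary notation of this appendix is independent of that in Appendices A and C. Set
$$k=\Big\lfloor\frac1{4\mu}\Big\rfloor,\qquad y_0=18\lambda,\qquad K=\min\Big\{\frac n2,\ \frac{\sqrt k}{63y_0}\Big\},\qquad\tau=\frac{\sqrt k}{7K}.$$
The hypotheses give $1/(8\mu)\le k\le n/4$, $ky_0\le9/2$ and $9y_0\le\tau\le1$. They also give $T=1/(\lambda\sqrt\mu)$.

**Step 1: the datasets.** Let $e_0,\dots,e_k$ be the standard basis of $\mathbb R^d$, and let $y\in[y_0,\tau]$. For $i\in[k]$ and signs $\xi,\zeta$, define
$$\phi=\frac1{\sqrt2}\Big(e_i+\frac\zeta{\sqrt k}e_0\Big),\qquad\psi=\frac13\Big((\xi+\zeta\sqrt y)e_0+\sqrt{ky_0}\,e_i\Big),\qquad r=\psi^\top e_0.$$
This is a transition whose next state has features $(\phi-\psi)/\gamma$. Both $\phi$ and $\psi$ have norm at most one.

The dataset $\mathcal D_y$ contains $\lfloor n/(4k)\rfloor$ copies of each of these $4k$ transitions. Its remaining entries have $\phi=\psi=0$ and $r=0$. Let $p\ge1/2$ be the fraction of nonzero entries, and put $c_A=p/(3\sqrt{2k})$ and $c_C=p/(2k)$. Then
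$$C=c_CI,\qquad A=c_A\operatorname{diag}(\sqrt y,\sqrt{y_0},\dots,\sqrt{y_0}),\qquad H=\tfrac p9\operatorname{diag}(y,y_0,\dots,y_0).$$
So Assumption 1 holds, $\theta^\star=e_0$ and $\varsigma=0$.

**Step 2: blocks and products.** Let $N$ be the expected cost. We condition on the event that the cost is at most $2N$. This event depends only on the schedule and has probability at least $1/2$. The conditional mean squared error is therefore at most $2\epsilon$ on every $\mathcal D_y$. Until Step 6, we fix one schedule in this event.

Make each step with $B_\ell>K$ a *heavy* block of its own. Group the other steps greedily into consecutive *light* blocks of total size at most $K$. Any two adjacent blocks have total size greater than $K$. So the number of blocks is at most
$$J=\lfloor4N/K\rfloor+1.$$

On our datasets,
$$F_{\mathcal B}(\theta,\omega)=\big(-A_{\mathcal B}^\top\omega,\ A_{\mathcal B}(\theta-e_0)+C_{\mathcal B}\omega\big).$$
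By induction on the steps, the error $\mathcal E=e_0^\top(\theta^\star-\hat\theta)$ has the form
$$\mathcal E=1+\sum_\Pi c_\Pi\,e_0^\top\Pi e_0,\tag{12}$$
with coefficients $c_\Pi$ that depend only on the schedule. Each $\Pi$ is a product of factors $A_{\mathcal B_\ell}$, $A_{\mathcal B_\ell}^\top$ and $C_{\mathcal B_\ell}$, in which $\ell$ strictly increases from right to left. After the $C$ factors are deleted, $\Pi$ has the pattern $(A^\top A)^j$ with $j\ge1$. In the same induction, dual vectors have the patterns $A(A^\top A)^j$ with $j\ge0$.

**Step 3: reweighting a light block.** For $\chi\in\{\pm1\}^k$, let $f=k^{-1/2}\sum_{i=1}^k\chi_ie_i$. Put $g_t=\xi_t\chi_{i_t}$ on the nonzero entries and $g_t=0$ on the others. If $g_t'$ is defined in the same way from $\chi'$, then
$$\mathbb E_tg_t=0,\qquad\mathbb E_tg_tC_t=0,\qquad\mathbb E_tg_tA_t=c_Afe_0^\top,\qquad\mathbb E_tg_tg_t'=\frac pk\langle\chi,\chi'\rangle.$$
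For $v\in\mathbb C$ and a step $\ell$ in a light block, define
$$w_\ell=1+v\,\frac{n-1}{n-B_\ell}\sum_{t\in\mathcal B_\ell}g_t.$$
By (3), for fixed $\chi$,
$$\mathbb Ew_\ell=1,\qquad\mathbb E[w_\ell C_{\mathcal B_\ell}]=c_CI,\qquad\mathbb E[w_\ell A_{\mathcal B_\ell}]=c_AX,\tag{13}$$
where $X=\operatorname{diag}(\sqrt y,\sqrt{y_0},\dots,\sqrt{y_0})+vfe_0^\top$.

Let $W_v=\mathbb E_\chi\prod_\ell w_\ell$, where $\chi$ is uniform and the product runs over the block. By the symmetry $\chi\mapsto-\chi$, it is a polynomial in $v^2$. Applying (3) again gives
$$\mathbb E|W_v|^2=\mathbb E_{\chi,\chi'}\prod_\ell\Big(1+|v|^2B_\ell\frac{n-1}{n-B_\ell}\,\frac pk\langle\chi,\chi'\rangle\Big).$$
We have $B_\ell\le n/2$ and $\sum_\ell B_\ell\le K$. So the product, as a polynomial in $\langle\chi,\chi'\rangle$, is dominated coefficient by coefficient by $\exp(2K|v|^2\langle\chi,\chi'\rangle/k)$. The variable $\langle\chi,\chi'\rangle$ is a sum of $k$ independent signs, and all its moments are nonnegative. Therefore
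$$\mathbb E|W_v|^2\le\exp(2K^2|v|^4/k).\tag{14}$$

**Step 4: imitating a complex curvature.** Let $\Psi=X^\top X$, where the transpose involves no conjugation. The span of $e_0$ and $f$ is invariant under $\Psi$, which acts on it by the matrix
$$\begin{pmatrix}y+v^2&v\sqrt{y_0}\\v\sqrt{y_0}&y_0\end{pmatrix}.$$
For $x\in\mathbb C$ with $|x|=4\tau$, choose $v=v(x)$ with $v^2=(x-y)(x-y_0)/x$. The two eigenvalues are then $x$ and $x'=yy_0/x$. For every $j\ge0$,
$$e_0^\top\Psi^je_0=\frac{(x-y_0)x^j-(x'-y_0)x'^j}{x-x'}.$$
Indeed, the two sides agree for $j=0,1$ and satisfy the same second-order recurrence.

For $m\in\mathbb C$ with $|m|\le2\tau$, define a complex measure on the circle $|x|=4\tau$ by
$$\nu_m(dx)=\frac1{2\pi\mathrm i}\,\frac{x-x'}{(x-y_0)(x-m)}\,dx.$$
Then
$$\int e_0^\top\Psi^je_0\ \nu_m(dx)=m^j\qquad\text{for all }j\ge0.\tag{15}$$
To see this, note that the term containing $x^j$ gives $m^j$ by Cauchy's formula. The other integrand is analytic for $|x|\ge4\tau$ and is $O(|x|^{-2})$ at infinity, so its integral vanishes.

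The total variation of $\nu_m$ is at most $4\cdot\frac{17}4/(3\cdot2)<3$. Also $|v|^2\le25\tau/4<\sqrt k/K$. By (14) and Minkowski's inequality, the *block weight* $\int W_{v(x)}\,\nu_m(dx)$ has $L^2$ norm at most $3e<9$.

**Step 5: the reweighted error.** Give each heavy block the weight one, and let $\mathcal W$ be the product of all block weights. The blocks are independent, so $\|\mathcal W\|_{L^2}\le9^J$. For the same reason, $\mathbb E[\mathcal W\Pi]$ is the ordered product of the weighted means of the parts of $\Pi$ in the separate blocks.

Consider a light block, and set aside the scalars $c_A$ and $c_C$. By (13), its part of $\Pi$ becomes one of
$$\Psi^j,\qquad X\Psi^j,\qquad\Psi^jX^\top,\qquad X\Psi^jX^\top\qquad(j\ge0),$$
averaged over $\chi$ and integrated against $\nu_m$. Replacing $\chi$ by $-\chi$ conjugates this matrix by $\operatorname{diag}(1,-1,\dots,-1)$. Hence $e_0$ is an eigenvector of the average. By (15) and the identity $X^\top e_0=\sqrt y\,e_0$, the eigenvalue is $y^{\iota/2}m^j$, with $\iota=0,1,1,2$ respectively.

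A heavy block contributes $y^{\iota/2}$ with $\iota\in\{0,1\}$. The sum of the numbers $\iota$ over all blocks is at most $2J$. It is even, because $\Pi$ contains an even number of factors $A$ and $A^\top$.

By (12), it follows that $\mathbb E[\mathcal W\mathcal E]=\Phi(y,m)$ for a polynomial $\Phi$ with three properties:

- Its degree in $y$ is at most $J$.
- $\Phi(0,0)=1$.
- $\Phi(y,y)$ is the unweighted mean $\mathbb E\mathcal E$ on $\mathcal D_y$.

The last property holds because at $m=y$ each factor $A$ or $A^\top$ contributes $c_A\sqrt y$, just as it does without weights. Finally, Cauchy–Schwarz gives
$$|\Phi(y,m)|\le9^J(\mathbb E\mathcal E^2)^{1/2}\qquad\text{for }y\in[y_0,\tau],\ |m|\le2\tau.$$

**Step 6: the three-circles argument.** Now average $\Phi$ over the conditioned schedule. The degrees are uniformly bounded, and the last display shows that the values on a finite interpolation grid are integrable. So the average is again a polynomial with the three properties, and we still call it $\Phi$.

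Put $\alpha=\sqrt{2\epsilon}\le1$ and $q(m)=\Phi(m,m)$. Then $q(0)=1$ and $|q|\le\alpha$ on $[y_0,\tau]$. Moreover, $|\Phi(y,m)|\le9^J$ for $y\in[\tau/2,\tau]$ and $|m|\le2\tau$.

Bernstein's growth inequality implies that a polynomial of degree at most $J$, bounded by one on $[-1,1]$, is bounded by $(2|w|+1)^J$ at any $w\in\mathbb C$. We apply it in the variable $y$ on $[\tau/2,\tau]$ and evaluate at $y=m$, which corresponds to $|w|\le11$. This gives
$$|q(m)|\le(9\cdot23)^J\le e^{6J}\qquad\text{for }|m|\le2\tau.$$

Consider the map
$$m(u)=\frac{\tau+y_0}2-\frac{\tau-y_0}4\Big(u+\frac1u\Big).$$
It sends the circle $|u|=1$ into $[y_0,\tau]$, and the circle $|u|=5$ into the disc $|m|\le2\tau$. It vanishes at
$$u_0=\frac{\sqrt\tau+\sqrt{y_0}}{\sqrt\tau-\sqrt{y_0}}\in(1,2].$$
The number $\vartheta=\log u_0/\log5$ satisfies $\vartheta\le1/2$ and $\vartheta\le2\sqrt{y_0/\tau}$. Hadamard's three-circles theorem, applied to $q(m(u))$ on $1\le|u|\le5$, gives $1\le\alpha^{1-\vartheta}e^{6J\vartheta}$. Hence
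$$J\ge\frac1{24}\sqrt{\frac\tau{y_0}}\,\log\frac1\alpha.$$

Choose $\epsilon_0$ so that $\log(1/\alpha)\ge16$. Since $\tau\ge9y_0$, we then have $J\ge2$, and so $4N/K\ge J-1\ge J/2$. Therefore
$$N\ge\frac1{192}\sqrt{\frac{K\sqrt k}{7y_0}}\ \log\frac1\alpha.$$
Up to absolute constants, $\sqrt k/y_0$ equals $T$ and $K$ equals $\min\{n,T\}$. This proves the first claim.

**Step 7: arbitrary rewards.** Keep the features of $\mathcal D_{y_0}$. Give one nonzero transition the reward one, and give all the others the reward zero. Then $\theta^\star\ne0$. The method draws this transition with probability at most $N/n$, and otherwise it outputs zero. Hence $\epsilon\ge1-N/n$, which gives $N\ge n/2$. ∎
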